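\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Opt}{\mathsf{Opt}}
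\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\bf Distributionally Robust Optimization beyond Strong Concavity:\\ Sharp Oracle Complexity for Continuous Reference Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Wasserstein-penalized distributionally robust optimization in $\R^d$ when the penalty $\lambda$ is smaller than the weak concavity constant $\rho$ of the loss, so that the adversary's problem is not concave in the transport map. For $G$-Lipschitz, $L$-smooth losses and a Gaussian reference with covariance $\sigma^2I$, we prove that the optimal number of gradient queries for drawing a sample from a globally $\epsilon$-optimal worst-case distribution is
\[
\left(\frac{\rho(L+\lambda)}{\lambda(L+\rho)}\right)^{d/2}
\exp\left(\frac{G}{2\sigma}\Big(\frac1\lambda-\frac1\rho\Big)\sqrt d\right)
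\]
for small $\epsilon$, up to factors polynomial in $d$ and $\log(1/\epsilon)$. The same quantity governs the search for a stationary point of the robust risk. Our algorithms use only strongly concave Jordan--Kinderlehrer--Otto steps. In fixed dimension, $\mathcal O(\log(1/\epsilon))$ such steps suffice in expectation, for every penalty and every bounded reference density with exponential decay. If the reference has an atom, every algorithm needs $\Omega(\epsilon^{-d/2})$ queries. Continuous references are therefore exponentially cheaper than empirical ones in their dependence on the accuracy.
\end{abstract}

\section{Introduction}

In distributionally robust optimization (DRO), a decision is judged by its loss under an adversarial change of the data distribution. With a quadratic transport penalty around a reference distribution $\bP$ on $\R^d$, the problem reads
\begin{equation}\label{P}\tag{P}
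\min_{\phi\in\R^m}\cV(\phi),\qquad
\cV(\phi):=\max_{\Q\in\mathcal P_2}\cH(\phi,\Q),\qquad
\cH(\phi,\Q):=\E_{z\sim\Q}[\ell(\phi,z)]-\frac\lambda2\mathcal W_2^2(\Q,\bP).
\end{equation}
An inner maximizer is called a least favorable distribution (LFD). Its samples are needed both to train a robust model and to stress-test a given one. Smaller values of $\lambda$ correspond to stronger adversaries.

Global guarantees for general smooth losses have relied on a large penalty. If $\ell(\phi,\cdot)$ is $\rho$-weakly concave and $\lambda>\rho$, the perturbation of each sample solves a strongly concave problem \cite{SND}. Zhu, Zhu and Xie \cite{ZZX}, following \cite{XLCX}, work with continuous distributions and transport maps. For $\lambda>\rho$ they obtain an $\epsilon$-optimal LFD in $\mathcal O(\log(1/\epsilon))$ Jordan--Kinderlehrer--Otto (JKO) steps. When $\lambda$ also exceeds the smoothness constant of the loss, they show that $\cV$ is smooth and reach an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ outer iterations. They also argue that continuous formulations have computational advantages over discrete ones.

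Much less is known for $\lambda<\rho$, which is the regime where the optimal perturbation can jump between separate regions of high loss. The descent--ascent methods of \cite{CXZZ} allow any penalty, but they find local stationary points unless a condition such as a pointwise Polyak--\L ojasiewicz inequality is imposed. Particle ascent can violate cyclical monotonicity, and \cite{ASSCK} repairs this by multi-start ascent and convex potentials. Polylogarithmic guarantees are available for losses given as a maximum of concave pieces \cite{CFS}. For a general smooth loss, one is left with black-box global optimization, whose worst-case cost is of order $\epsilon^{-d/2}$ \cite{NY}. To our knowledge, it was not known how much the true LFD costs in this regime, or whether continuity of $\bP$ helps.

In this paper, we answer both questions. For $G$-Lipschitz, $L$-smooth losses, put
\begin{equation}\label{eq:kappa}
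\kappa:=\frac{\rho(L+\lambda)}{\lambda(L+\rho)},\qquad
D:=\frac1\lambda-\frac1\rho,\qquad
\cK_d:=\kappa^{d/2}\exp\Big(\frac{GD\sqrt d}{2\sigma}\Big).
\end{equation}
For a Gaussian reference with covariance $\sigma^2I$, Theorem~\ref{thm:main} shows that the query complexity of worst-case generation is $\cK_d$, up to factors polynomial in $d$ and $\log(1/\epsilon)$. The upper bound holds for every Gaussian-smoothed distribution. The lower bound extends to all algorithms for \eqref{P}, including those that never compute an LFD. Moreover, under a mild condition on the density of $\bP$, three conclusions of \cite{ZZX} have counterparts for every penalty: $\mathcal O(\log(1/\epsilon))$ JKO steps, smoothness of $\cV$, and $\mathcal O(\varepsilon^{-2})$ outer iterations. In contrast, a single atom in $\bP$ forces $\Omega(\epsilon^{-d/2})$ queries for generation and $\Omega(\varepsilon^{-d})$ queries for stationarity.

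The upper bounds have two ingredients. The first is an estimate showing that few samples can have a large set of nearly optimal perturbations. We obtain its sharp form by adapting the integral maximum principle for the heat equation \cite{Dav,Gri}. Related integrals of a transport duality gap were estimated in \cite{CPT}, with dimension-dependent constants, to study entropic regularization. The stabilizing effect of a random linear term on nonconvex optimization also appears in online learning \cite{SN}. In our setting the data supply this randomness, and the problem is not perturbed.

The second ingredient is a search whose cost matches this volume. Best-first search \cite{Mun}, elimination of balls \cite{Piy}, sampling from the surviving region \cite{MV}, and bounds in terms of near-optimal volumes \cite{BCG} are known ideas. The packing arguments behind such bounds lose factors exponential in $d$, which would hide the constant $\kappa$. We give one scheme that loses a subexponential factor and another that loses only a polynomial factor. The lower bound uses the classical device of hidden bumps \cite{NY}, which we shape by Lasry--Lions regularization \cite{LL} and place on a Rogers covering \cite{Rog}.

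\subsection{Organization}
Section~\ref{sec:frame} sets up the oracle model and states the main theorem. Section~\ref{sec:jko} develops the two schemes for the LFD, and Section~\ref{sec:smooth} applies them to the outer problem. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. The appendices contain the cited facts and the proofs.

\subsection{Notation}
We write $\mathcal P_2$ for the distributions on $\R^d$ with finite second moment, and we always assume $\bP\in\mathcal P_2$. The Wasserstein-2 distance is $\mathcal W_2$, and $\mathsf N_\sigma$ is the centered Gaussian with covariance $\sigma^2I$. For a random vector or its law, $\Var$ denotes $\E\|x-\E x\|^2$. The closed Euclidean ball is $B(y,r)$, and $B_r:=B(0,r)$. A function $f$ is $a$-weakly concave if $f-\frac a2\|\cdot\|^2$ is concave, and $a$-weakly convex if $-f$ is $a$-weakly concave. Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change.

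\section{Oracle Framework for Worst-Case Generation}\label{sec:frame}

Throughout, $0<\lambda<\rho\le L$ and $G>0$, so that $\kappa>1$ and $D>0$. Let $\cL$ be the class of functions on $\R^d$ that are $G$-Lipschitz, are $\rho$-weakly concave, and have an $L$-Lipschitz gradient. When discussing the inner problem, we drop $\phi$ and assume only $\ell\in\cL$. For the full problem we use the following conditions.

\begin{assumption}\label{ass:loss}
For every $\phi$, $\ell(\phi,\cdot)\in\cL$. The gradient $\nabla_\phi\ell$ is $L$-Lipschitz on $\R^m\times\R^d$. Moreover, $\cV(0)-\inf\cV\le\Delta_0$ for a known constant $\Delta_0\ge G^2/L$.
\end{assumption}

A \emph{query} returns the value and gradient of $\ell$ at one point. Algorithms may be adaptive and randomized, and they know $\bP$ and the constants above. The \emph{cost} of an algorithm is its expected number of queries, maximized over admissible losses. Queries spent on training a transport map are included. Our own algorithms need only samples from $\bP$ and, for the outer problem, bounds on its variance and regularity.

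\begin{definition}[Oracle complexities]
$\Gen(\bP,\epsilon)$ is the infimal cost of an algorithm that, for every $\ell\in\cL$, returns a random point whose law $\Q\in\mathcal P_2$ satisfies $\cH(\Q)\ge\cV-\epsilon$.

$\Opt(\bP,\varepsilon)$ is the infimal cost of an algorithm that, under Assumption~\ref{ass:loss}, returns an $\varepsilon$-stationary point with probability at least $2/3$. Here $\phi$ is $\varepsilon$-stationary if $\cV$ has a Fr\'echet subgradient of norm at most $\varepsilon$ at some point within distance $\varepsilon/L$ of $\phi$.
\end{definition}

This weak notion of stationarity makes the lower bounds apply also to the Moreau envelope criterion used in \cite{ZZX}. Our upper bounds give $\|\nabla\cV(\phi)\|\le\varepsilon$.

We use the standard pointwise form of the inner problem \cite{BM,SND}:
\begin{equation}\label{eq:pointwise}
F_x(z):=\ell(z)-\frac\lambda2\|z-x\|^2,\qquad u(x):=\max_zF_x(z),\qquad \cV=\E_{x\sim\bP}[u(x)].
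\end{equation}
The last identity holds because $\cH(\Q)$ is the maximum of $\E[F_x(z)]$ over couplings of $\bP$ and $\Q$. To generate a worst-case sample, it therefore suffices to draw $x\sim\bP$ and find $z$ with $F_x(z)\ge u(x)-\epsilon$. Since $u(x)\le F_x(x)+G^2/(2\lambda)$, we assume $\epsilon<G^2/(2\lambda)$ in all upper bounds.

We quantify continuity of the reference as follows.

\begin{definition}[Regular reference]
The distribution $\bP$ is $(A,\beta)$-regular if it has a density bounded by $A\omega$, where $\omega$ is a positive probability density and $\log\omega$ is $\beta$-Lipschitz.
\end{definition}

Every density bounded by a multiple of $e^{-\beta\|x\|}$ is regular, including every bounded density with compact support. Gaussian smoothing gives explicit constants.

\begin{prop}[Gaussian smoothing]\label{prop:gauss}
For every $\bP_0\in\mathcal P_2$, the convolution $\bP_0*\mathsf N_\sigma$ is $(2,\sqrt d/\sigma)$-regular.
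\end{prop}

\subsection{Main Complexity Result}

\begin{theorem}[Sharp oracle complexity]\label{thm:main}
Let $\cK_d$ be as in \eqref{eq:kappa}. There are $c,C>0$, depending only on $(\lambda,\rho,L,G,\sigma,\Delta_0)$, such that for all $d\ge1$ and $0<\epsilon,\varepsilon\le cd^{-3}$,
\begin{align*}
c\,d^{-4}\,\cK_d-1&\le\Gen(\mathsf N_\sigma,\epsilon)\le C\,d^5\log^5(1/\epsilon)\,\cK_d,\\
c\,d^{-2}\,\cK_d&\le\Opt(\mathsf N_\sigma,\varepsilon)\le C\,d^7\varepsilon^{-4}\log^5(1/\varepsilon)\,\cK_d.
\end{align*}
The upper bound on $\Gen$ holds for every reference of the form $\bP_0*\mathsf N_\sigma$.
\end{theorem}

\begin{remark}[Meaning of $\kappa$]
A bump of height $h$ with curvature between $-L$ and $\rho$ needs a support of squared radius $2h(L^{-1}+\rho^{-1})$. It attracts the samples within squared distance $2h(L^{-1}+\lambda^{-1})$ of its center. The ratio of the two volumes is $\kappa^{d/2}$. The theorem says that, to leading order, no loss is harder than a field of such bumps, even at very high accuracy.
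\end{remark}

\begin{remark}[The tractable range]
Fix $\rho,L,G,\sigma$, take $\epsilon=d^{-4}$, and let $\lambda<\rho$ depend on $d$. Theorems~\ref{thm:upper} and~\ref{thm:lower} below have universal constants, and $\kappa-1=\frac{L(\rho-\lambda)}{\lambda(L+\rho)}$. Hence $\Gen(\mathsf N_\sigma,\epsilon)$ is polynomial in $d$ if and only if $\rho-\lambda=\mathcal O(d^{-1}\log d)$.
\end{remark}

\section{Global JKO Schemes for Least Favorable Distribution}\label{sec:jko}

Our primitive is the particle JKO step of \cite{ZZX}, with a step size just small enough to make it strongly concave. Set
\[
\theta:=1+\frac1d,\quad \gamma:=\frac1{\theta\rho-\lambda},\quad
\nu:=\Big(\gamma+\frac1{L+\lambda}\Big)^{-1},\quad
R:=\frac{\sqrt{2L}\,G}{\lambda},\quad
\Lambda:=\log\Big(2d+\frac{LG^2}{\lambda^2\epsilon}\Big).
\]
For a sample $x$ and a rescaled center $y\in\R^d$, the value of the step is
\begin{equation}\label{eq:jko}
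\Psi_x(y):=\max_z\Big\{F_x(z)-\frac1{2\gamma}\big\|z-x-y/\sqrt\nu\big\|^2\Big\}.
\end{equation}
A \emph{JKO step at $y$} returns a point $z_x(y)$ whose objective value $\widehat\Psi_x(y)$ in \eqref{eq:jko} is within $\epsilon':=\epsilon/(14d)$ of the maximum. Thus
\begin{equation}\label{eq:inexact}
\Psi_x(y)-\epsilon'\le\widehat\Psi_x(y)\le\Psi_x(y),\qquad F_x(z_x(y))\ge\widehat\Psi_x(y).
\end{equation}
Centering each step at the previous output is a local method. We instead search over the centers, using the following properties.

\begin{lemma}[Properties of the JKO step]\label{lem:jko}
Let $\ell\in\cL$ and $x\in\R^d$.
\begin{enumerate}
\item[{\rm(i)}] A JKO step can be computed deterministically with $C\sqrt{dL/\rho}\,\Lambda$ queries.
\item[{\rm(ii)}] There is $y^*\in B_R$ such that $u(x)-\frac12\|y-y^*\|^2\le\Psi_x(y)\le u(x)$ for all $y$.
\item[{\rm(iii)}] For every $v\ge u(x)$, the function $\sqrt{2(v-\Psi_x)}$ is $1$-Lipschitz.
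\end{enumerate}
\end{lemma}

\subsection{Volume of Near-Optimal Centers}

For $\tau>0$, define
\[
Z_\tau(x):=(2\pi\tau)^{-d/2}\int_{\R^d}\exp\Big(\frac{\Psi_x(y)-u(x)}\tau\Big)\,dy .
\]
By Lemma~\ref{lem:jko}(ii), the optimal center alone contributes at least $1$. One may therefore read $Z_\tau(x)$ as the effective number of competing centers at resolution $\tau$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\vol\{y:\ u(x)-\Psi_x(y)\le k\tau\}\le e^k(2\pi\tau)^{d/2}Z_\tau(x)\qquad(k\ge0).
\end{equation}
For an individual sample, $Z_\tau(x)$ can grow like $\tau^{-d/2}$ as $\tau\to0$. The key estimate is that its average stays bounded.

\begin{prop}[Volume bound at all resolutions]\label{prop:volume}
If $\ell\in\cL$ and $\bP$ is $(A,\beta)$-regular, then for every $\tau>0$,
\[
\big(\E_{x\sim\bP}[Z_\tau(x)^2]\big)^{1/2}\le\sqrt e\,\cK,\qquad
\cK:=\sqrt A\,\kappa^{d/2}\exp\Big(\frac{\beta G}2\Big(D+\frac1{d\rho}\Big)\Big).
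\]
\end{prop}

\subsection{Oracle Complexity}

The first scheme is a best-first search over lattices. Refining all coordinates at once would create exponentially many children per node, so it refines one block at a time.

Let $n:=\lceil\sqrt{d\log(2d)}\rceil$. Split the coordinates into $q:=\lceil d/n\rceil$ blocks of sizes $n_1,\dots,n_q\le n$. Let $\Gamma_l\subset\R^{n_l}$ be a lattice given by Fact~\ref{fact:rogers} for the radius $\sqrt{n_l}$. Draw $U_l$ uniformly from its Voronoi cell, independently over $l$. Put $s_g:=dR\,\theta^{-g}$.

A \emph{node} is a pair $(j,y)$ of a depth $j=gq+i$, with $0\le i<q$, and a center $y=(y_1,\dots,y_q)$. Its \emph{score} is $\widehat\Psi_x(y)+e_j$, where $e_j:=(d/2+3)s_g^2$. Its \emph{children} are the nodes of depth $j+1$ obtained by replacing $y_{i+1}$ with a point of $s_{g+1}(\Gamma_{i+1}+U_{i+1})$ at distance at most $3\sqrt{n_{i+1}}\,s_g$ from it.

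\begin{algorithm}[H]
\caption{Best-First JKO Scheme}\label{alg:best}
\begin{algorithmic}
\STATE {\bf Input:} sample $x$, accuracy $\epsilon$
\STATE Score the root $(0,s_0(U_1,\dots,U_q))$ and insert it into a queue
\LOOP
\STATE Remove a node $(j,y)$ of largest score from the queue
\STATE If $e_j\le\epsilon$, return $z_x(y)$
\STATE Score and insert each child of $(j,y)$ that has not been inserted before
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The second scheme guesses a level $v$ for $u(x)$ and deletes balls from a search region $\Omega_v$. Each query is displaced from the surviving region by a random vector of random scale. This displacement lets a Cauchy--Schwarz argument replace the packing argument. A level is called \emph{exhausted} once $\vol\Omega_v<\vol B_{r_0/(3d)}$.

\begin{algorithm}[H]
\caption{Ball-Elimination JKO Scheme}\label{alg:ball}
\begin{algorithmic}
\STATE {\bf Input:} sample $x$, accuracy $\epsilon$. Set $\hat z:=x$ and $\Delta:=G^2/(2\lambda)$
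\WHILE{$\Delta>\epsilon$}
\STATE $\delta:=\Delta/(14d)$, \ $r_j:=\theta^j\sqrt{\delta/2}$, \ $J:=\min\{j\ge0:r_j>d(2R+4r_0)\}$
\STATE Fix the levels $v=F_x(\hat z)+i\delta$, $1\le i\le14d+1$, and set $\Omega_v:=B_{R+r_0}$ for each
\REPEAT
\FOR{each level $v$ that is not exhausted}
\STATE Draw $y'\in\Omega_v$, $j\in\{0,\dots,J-1\}$ and $\xi\in B_1$ uniformly and independently
\STATE Take a JKO step at $y:=y'+r_j\xi$. If $F_x(z_x(y))>F_x(\hat z)$, set $\hat z:=z_x(y)$
\STATE If $\widehat\Psi_x(y)+\frac12\theta^2r_j^2\le v$, delete $B(y,r_j)$ from $\Omega_v$
\ENDFOR
\UNTIL{some exhausted level satisfies $v\le F_x(\hat z)+6d\delta$}
\STATE $\Delta:=\Delta/2$
\ENDWHILE
\STATE Return $\hat z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global convergence and oracle complexity]\label{thm:upper}
Let $\ell\in\cL$. For every $x$, both algorithms stop almost surely and return a point $z$ with $F_x(z)\ge u(x)-\epsilon$. If $x\sim\bP$ and $\bP$ is $(A,\beta)$-regular, the expected number of JKO steps is at most
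\begin{enumerate}
\item[{\rm(i)}] $\exp\big(C\sqrt{d\log(2d)}\big)\,\Lambda\,\cK$ for Algorithm~\ref{alg:best};
\item[{\rm(ii)}] $Cd^{9/2}\Lambda^4\,\cK$ for Algorithm~\ref{alg:ball}.
\end{enumerate}
\end{theorem}

\begin{remark}
Regularity affects only the cost, and each output is certified for its own sample. Once the shifts are fixed, Algorithm~\ref{alg:best} is a deterministic transport map that pushes $\bP$ to an $\epsilon$-optimal LFD. Given the lattices, its other work consists of queue operations and listing nearby lattice points in dimension at most $n$. For Algorithm~\ref{alg:ball} we bound only the number of queries, since sampling from $\Omega_v$ may be expensive.
\end{remark}

Only the directions in which the curvature can reach the penalty have to be searched.

\begin{corollary}[Low-dimensional nonconcavity]\label{cor:lowdim}
Write $z=(z',z'')\in\R^{d_0}\times\R^{d-d_0}$ with $d_0\ge1$, and fix $\rho_0\in[0,\lambda)$. Restrict $\cL$ to the losses for which $\ell(z)-\frac\rho2\|z'\|^2-\frac{\rho_0}2\|z''\|^2$ is concave. Then the upper bound on $\Gen(\bP_0*\mathsf N_\sigma,\epsilon)$ in Theorem~\ref{thm:main} holds with $d_0$ in place of $d$, with a constant that also depends on $\rho_0$.
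\end{corollary}

\section{Smoothness and Minimax Scheme}\label{sec:smooth}

For $\lambda<\rho$, the best perturbation of a sample can jump as $\phi$ varies. Averaging over a regular reference removes the resulting kinks. The proof integrates the divergence of a monotone map by parts. This idea is used in the stability theory of Brenier maps \cite{WW}, and \cite{SN} contains a related argument.

\begin{prop}[Smoothness without strong concavity]\label{prop:smooth}
Suppose that Assumption~\ref{ass:loss} holds and $\bP$ is $(A,\beta)$-regular. Then $\cV$ is differentiable, and its gradient is Lipschitz with constant
\[
L_{\cV}:=L+\frac{AL^2}\lambda\Big(d+\frac{\beta G}\lambda\Big).
\]
If $\cH(\phi,\Q)\ge\cV(\phi)-\epsilon$, then $\|\nabla_\phi\cH(\phi,\Q)-\nabla\cV(\phi)\|^2\le4L_{\cV}\epsilon$.
\end{prop}

We can now run a sampled version of the outer iteration of \cite{ZZX}. Start from $\phi_0=0$. At step $k$, draw $M$ independent samples from $\bP$. Run Algorithm~\ref{alg:best} or~\ref{alg:ball} on each, with the loss $\ell(\phi_k,\cdot)$ and fresh randomness, to obtain $z_1,\dots,z_M$. Then set
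\begin{equation}\label{eq:outer}
\phi_{k+1}:=\phi_k-\frac1{L_{\cV}M}\sum_{i=1}^M\nabla_\phi\ell(\phi_k,z_i).
\end{equation}

\begin{theorem}[Convergence of the minimax scheme]\label{thm:outer}
Under the hypotheses of Proposition~\ref{prop:smooth}, let $\varsigma:=L(\sqrt{\Var\bP}+3G/\lambda)$ and
\[
K:=\Big\lceil\frac{18L_{\cV}\Delta_0}{\varepsilon^2}\Big\rceil,\qquad
M:=\Big\lceil\frac{9\varsigma^2}{\varepsilon^2}\Big\rceil,\qquad
\epsilon:=\min\Big\{\frac{\varepsilon^2}{36L_{\cV}},\frac{G^2}{4\lambda}\Big\}.
\]
If $k$ is uniform on $\{0,\dots,K-1\}$, then $\|\nabla\cV(\phi_k)\|\le\varepsilon$ with probability at least $2/3$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

A single lower bound covers continuous and discrete references. It depends on $\bP$ only through the mass of one ball. Below, $C_0$ is the universal constant of Fact~\ref{fact:rogers}.

\begin{theorem}[Lower bound for every reference]\label{thm:lower}
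Let $r>0$ and $\alpha\in(0,1/2]$. Suppose that some ball of radius $r$ has $\bP$-mass at least $\eta_0>0$. Put
\[
\eta:=\alpha\eta_0,\qquad h:=\frac{\alpha^2G}{16}\min\Big\{\frac GL,r\Big\},\qquad
\cM:=\frac1{C_0d^2}\Big[(1-\alpha)^3\kappa\Big(1+\frac{GD}r\Big)\Big]^{d/2}.
\]
\begin{enumerate}
\item[{\rm(i)}] If $\epsilon\le\eta h/2$, then $\Gen(\bP,\epsilon)\ge\eta^2\cM/16-1$.
\item[{\rm(ii)}] If $\varepsilon<\eta^2\sqrt{2hL}/32$, then $\Opt(\bP,\varepsilon)\ge\cM/144$, even for $m=1$.
\end{enumerate}
\end{theorem}

For a Gaussian reference, a small fixed $\alpha$ gives an exponential lower bound at an accuracy independent of $d$. For a reference with an atom, the radius $r$ can tend to zero.

\begin{corollary}[Continuous versus discrete references]\label{cor:sep}
Fix $d$, $\bP$ and the problem constants, and let $\epsilon,\varepsilon\to0$.
\begin{enumerate}
\item[{\rm(i)}] If $\bP$ is regular, then $\Gen(\bP,\epsilon)=\mathcal O(\log^2(1/\epsilon))$ and $\Opt(\bP,\varepsilon)=\mathcal O(\varepsilon^{-4}\log^2(1/\varepsilon))$.
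\item[{\rm(ii)}] If $\bP$ has an atom, then $\Gen(\bP,\epsilon)=\Omega(\epsilon^{-d/2})$ and $\Opt(\bP,\varepsilon)=\Omega(\varepsilon^{-d})$.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:concl}

Below the concavity threshold, a regular reference distribution restores the logarithmic number of JKO steps and the smoothness of the robust risk. For Gaussian references, the price is the factor $\cK_d$, and no algorithm avoids it. Our results concern black-box Lipschitz losses and the penalized problem with quadratic cost. We have not optimized the polynomial factors, and we do not claim that the exponent of $\varepsilon$ in the outer problem is optimal. It remains open whether the query bound of Algorithm~\ref{alg:ball} can also be attained in running time.

\appendix

\section{Basic Facts}

A function that is both $a$-weakly convex and $a$-weakly concave is differentiable with an $a$-Lipschitz gradient. For $a,a'>0$,
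\begin{equation}\label{eq:quad}
\min_z\Big\{\frac a2\|z-p\|^2+\frac{a'}2\|z-p'\|^2\Big\}=\frac{aa'}{2(a+a')}\|p-p'\|^2,
\end{equation}
and the minimizer lies on the segment $[p,p']$. In $\R^n$, Stirling's formula gives
\begin{equation}\label{eq:ball}
\frac c{\sqrt n}\Big(\frac{2\pi er^2}n\Big)^{n/2}\le\vol B_r\le\frac1{\sqrt{\pi n}}\Big(\frac{2\pi er^2}n\Big)^{n/2}.
\end{equation}
If $U$ is uniform on the Voronoi cell of a lattice $\Gamma$, the expected number of points of $\Gamma+U$ in a Borel set $E$ is $\vol(E)/\det\Gamma$.

\begin{fact}[Lattice coverings \cite{Rog}]\label{fact:rogers}
There is a universal $C_0$ such that, for all $n\ge1$ and $r>0$, some lattice $\Gamma\subset\R^n$ satisfies $\Gamma+B_r=\R^n$ and $\det\Gamma\ge\vol(B_r)/(C_0n^2)$.
\end{fact}

\begin{fact}[Hopf--Lax formula {\cite[Section 3.3.2]{Eva}}]\label{fact:hl}
Let $f:\R^d\to\R$ be Lipschitz. Put $u_0:=f$ and $u_s(x):=\max_w\{f(w)-\|w-x\|^2/(2s)\}$ for $s>0$. Then $(s,x)\mapsto u_s(x)$ is Lipschitz on $[0,\infty)\times\R^d$, and $\partial_su_s=\frac12\|\nabla u_s\|^2$ almost everywhere.
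\end{fact}

\begin{fact}[Accelerated gradient method {\cite[Section 2.2]{Nes}}]\label{fact:agd}
For an $a$-strongly concave function with an $a'$-Lipschitz gradient, $k$ accelerated gradient steps reduce the optimality gap to at most $2\exp(-k\sqrt{a/a'})$ times its initial value.
\end{fact}

\section{Proofs for Section~\ref{sec:frame}}

\subsection*{Proof of Proposition~\ref{prop:gauss}}
By scaling, take $\sigma=1$. Consider the probability density
\[
\omega_0(x):=\frac{d^{d/2}}{d!\,\vol B_1}\,e^{-\sqrt d\|x\|}.
\]
We have $\sqrt d\|x\|-\|x\|^2/2\le d/2$ and $d!\le e\sqrt d\,(d/e)^d$. By \eqref{eq:ball}, the ratio of the Gaussian density to $\omega_0$ is therefore at most
\[
(2\pi)^{-d/2}e^{d/2}d^{-d/2}\,d!\,\vol B_1\le e/\sqrt\pi<2 .
\]
Convolution with $\bP_0$ preserves this domination. It also preserves the inequality $\omega_0(x+y)\le e^{\sqrt d\|y\|}\omega_0(x)$. So we may take $\omega:=\bP_0*\omega_0$. \qed

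\subsection*{Proof of Theorem~\ref{thm:main}}
We combine the results of Sections~\ref{sec:jko}--\ref{sec:lower}, which are proved below. In this proof, constants may depend on the parameters listed in the theorem.

For $\bP=\bP_0*\mathsf N_\sigma$, Proposition~\ref{prop:gauss} gives $\cK\le\sqrt2\,e^{G/(2\sigma\rho)}\cK_d$. Also $\Lambda\le C\log(1/\epsilon)$. Multiplying the bounds in Lemma~\ref{lem:jko}(i) and Theorem~\ref{thm:upper}(ii) gives the upper bound on $\Gen$.

For $\bP=\mathsf N_\sigma$, both $L_{\cV}$ and $\varsigma^2$ are at most $Cd$. Theorem~\ref{thm:outer} therefore uses $KM\le Cd^2\varepsilon^{-4}$ inner solves, each with $\Lambda\le C\log(1/\varepsilon)$. This gives the upper bound on $\Opt$.

For the lower bounds, apply Theorem~\ref{thm:lower} with $r=\sigma\sqrt d$ and $\alpha=1/(2d)$. The mass $\mathsf N_\sigma(B_r)$ is positive and tends to $1/2$ by the central limit theorem, so $\eta_0$ can be taken universal. Both accuracy thresholds are then at least $cd^{-3}$. Finally, $(1-\alpha)^d\ge1/2$, and $\log(1+t)\ge t-t^2/2$ gives
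\[
\Big(1+\frac{GD}{\sigma\sqrt d}\Big)^{d/2}\ge\exp\Big(\frac{GD\sqrt d}{2\sigma}-\frac{G^2D^2}{4\sigma^2}\Big).
\]
Hence $\cM\ge cd^{-2}\cK_d$ and $\eta^2\cM\ge cd^{-4}\cK_d$. \qed

\section{Proofs for Section~\ref{sec:jko}}

Put $\mu:=\theta\rho$, $t:=1/\lambda-1/\mu=1/(\gamma\lambda\mu)$, and $w:=x+y/(\gamma\mu\sqrt\nu)$. Completing the square shows that the objective in \eqref{eq:jko} equals
\begin{equation}\label{eq:square}
\ell(z)-\frac\mu2\|z-w\|^2-\frac1{2t}\|w-x\|^2 .
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:jko}}
(i) The function \eqref{eq:square} is $(\rho/d)$-strongly concave in $z$ and has a $3L$-Lipschitz gradient. Its gradient at $z=w$ is $\nabla\ell(w)$, so its optimality gap there is at most $dG^2/(2\rho)$. The ratio of this bound to $\epsilon'$ is at most $7d^2LG^2/(\lambda^2\epsilon)$. Apply Fact~\ref{fact:agd}.

(ii) Let $\mathcal A$ be the set of pairs $(k,p)$ such that $k-\frac{L+\lambda}2\|\cdot-p\|^2\le F_x$. Since $F_x$ is $(L+\lambda)$-weakly convex, it is the supremum of these paraboloids. Exchanging suprema and using \eqref{eq:quad}, we get
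\begin{equation}\label{eq:parab}
\Psi_x(y)=\sup_{(k,p)\in\mathcal A}\Big\{k-\frac12\|y-\sqrt\nu(p-x)\|^2\Big\}.
\end{equation}
Every pair has $k\le F_x(p)\le u(x)$. A maximizer $z^*$ of $F_x$ has $\nabla F_x(z^*)=0$, so $(u(x),z^*)\in\mathcal A$ and $\|z^*-x\|\le G/\lambda$. Take $y^*:=\sqrt\nu(z^*-x)$ and note that $\nu\le2L$.

(iii) By \eqref{eq:parab}, the function is the infimum over $\mathcal A$ of $y\mapsto(2(v-k)+\|y-\sqrt\nu(p-x)\|^2)^{1/2}$. Each of these is $1$-Lipschitz because $v\ge k$. \qed

\subsection*{Proof of Proposition~\ref{prop:volume}}
\emph{Step 1: reduction to a heat flow.}
The function $f(w):=\max_z\{\ell(z)-\frac\mu2\|z-w\|^2\}$ is $G$-Lipschitz. Let $u_s$ be its Hopf--Lax evolution from Fact~\ref{fact:hl}. For a standard Gaussian vector $\xi$, define
\[
U_s(x):=\tau\log\E\exp\big(f(x+\sqrt{\tau s}\,\xi)/\tau\big).
\]
By \eqref{eq:square}, $\Psi_x(y)=f(w)-\|w-x\|^2/(2t)$. In particular, $u_t(x)=\max_y\Psi_x(y)=u(x)$. Changing variables from $y$ to $w$ gives
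\begin{equation}\label{eq:Zheat}
Z_\tau(x)=(\nu\gamma^2\mu^2t)^{d/2}\,e^{(U_t(x)-u_t(x))/\tau},\qquad
\nu\gamma^2\mu^2t=\frac{\mu(L+\lambda)}{\lambda(L+\mu)}\le\theta\kappa .
\end{equation}

\emph{Step 2: a weighted energy estimate.}
Let $\omega$ be the density in the definition of regularity. Put $H_s:=e^{2(U_s-u_s)/\tau}$ and $I(s):=\int H_s\,\omega$.

Since $f$ is $G$-Lipschitz, $\|\nabla U_s\|\le G$. For the same reason, $U_s-f$ and $u_s-f$ are bounded for $s\le t$ and tend to zero uniformly as $s\downarrow0$. Thus $I(0+)=1$. Differentiating the Gaussian kernel shows that $\nabla^2U_s$ is bounded on $[s_0,t]\times\R^d$ for each $s_0>0$. Since $e^{U_s/\tau}$ solves a heat equation,
\[
\partial_sU_s=\frac\tau2\diver\nabla U_s+\frac12\|\nabla U_s\|^2 .
\]
Hence $H$ is bounded and Lipschitz on $[s_0,t]\times\R^d$, and $I$ is locally Lipschitz on $(0,t]$. Because $\|\nabla\omega\|\le\beta\omega$, the field $H_s\omega\nabla U_s$ lies in $W^{1,1}(\R^d)$, so we may integrate by parts. For almost every $s$, Fact~\ref{fact:hl} gives
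\begin{align*}
I'(s)&=\int H_s\omega\Big(\diver\nabla U_s+\frac{\|\nabla U_s\|^2-\|\nabla u_s\|^2}\tau\Big)\\
&=\int H_s\omega\Big(-\frac2\tau\langle\nabla U_s-\nabla u_s,\nabla U_s\rangle-\langle\nabla\log\omega,\nabla U_s\rangle+\frac{\|\nabla U_s\|^2-\|\nabla u_s\|^2}\tau\Big)\\
&=-\int H_s\omega\Big(\frac{\|\nabla U_s-\nabla u_s\|^2}\tau+\langle\nabla\log\omega,\nabla U_s\rangle\Big)\le\beta G\,I(s).
\end{align*}
Therefore $I(t)\le e^{\beta Gt}$, whatever the value of $\tau$. By \eqref{eq:Zheat}, $\E[Z_\tau^2]\le A(\theta\kappa)^de^{\beta Gt}$. It remains to use $\theta^d\le e$ and $t\le D+1/(d\rho)$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper} for Algorithm~\ref{alg:best}}
Fix $x$ and write $u=u(x)$. Consider a node of depth $j=gq+i$. Say that block $l$ has \emph{scale} $s_{g+1}$ if $l\le i$, and scale $s_g$ otherwise. By construction, $y_l$ belongs to $\Gamma_l+U_l$ multiplied by this scale.

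Only nodes with $e_j>\epsilon$ are expanded, and each has finitely many children. So only finitely many nodes are inserted. Since $e_0>\epsilon$ and $e_{j+1}\ge e_j/4$, every inserted node has $s_g^2>\epsilon/(2d+12)\ge\epsilon'$.

\emph{Step 1: correctness.}
Call a node \emph{good} if, for each $l$, the distance $\|y_l-y_l^*\|$ is at most $\theta\sqrt{n_l}$ times the scale of block $l$. The root is good because $\|U_l\|\le\sqrt{n_l}$ and $\|y^*\|\le s_0/d$.

Every good node has a good child. Indeed, a point of $s_{g+1}(\Gamma_{i+1}+U_{i+1})$ nearest to $y^*_{i+1}$ is within $\sqrt{n_{i+1}}\,s_{g+1}$ of it, and hence within $3\sqrt{n_{i+1}}\,s_g$ of $y_{i+1}$. So until the algorithm stops, a deepest good node among those inserted is still in the queue. In particular, the queue is never empty, and the algorithm returns a point.

A good node has $\|y-y^*\|^2\le\theta^2ds_g^2\le(d+3)s_g^2$. By Lemma~\ref{lem:jko}(ii) and \eqref{eq:inexact}, its score is at least $u$. Therefore every removed node has score at least $u$, that is,
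\begin{equation}\label{eq:removed}
\Psi_x(y)\ge\widehat\Psi_x(y)\ge u-e_j .
\end{equation}
At termination, \eqref{eq:inexact} and \eqref{eq:removed} give $F_x(z_x(y))\ge u-\epsilon$.

\emph{Step 2: cost.}
The centers of depth $j$ lie in a uniformly shifted product lattice. By Fact~\ref{fact:rogers} and \eqref{eq:ball}, its determinant is at least
\[
s_{g+1}^d(2\pi e)^{d/2}(Cn^3)^{-q}\ge e^{-1}(2\pi es_g^2)^{d/2}(Cn^3)^{-q}.
\]
The set $\{\Psi_x\ge u-e_j\}$ does not depend on the shifts. By \eqref{eq:markov}, its volume is at most $e^3(2\pi es_g^2)^{d/2}Z_{s_g^2}(x)$. By \eqref{eq:removed} and Proposition~\ref{prop:volume}, the expected number of removed nodes of depth $j$ is thus at most $e^5(Cn^3)^q\cK$.

To count the children of a node, look at the block being refined. Their Voronoi cells have disjoint interiors and lie in a ball of radius $\sqrt{n_{i+1}}(3s_g+s_{g+1})\le7\sqrt{n_{i+1}}\,s_{g+1}$. So there are at most $C_0n^27^n$ children. At most $Cqd\Lambda$ depths have $e_j>\epsilon$. The expected number of JKO steps is therefore at most
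\[
1+Cqd\Lambda\cdot n^27^n\cdot(Cn^3)^q\,\cK\le\exp\big(C\sqrt{d\log(2d)}\big)\Lambda\cK .
\]
This proves (i). \qed

\subsection*{Proof of Theorem~\ref{thm:upper} for Algorithm~\ref{alg:ball}}
Fix $x$ and write $u=u(x)$. Call a pass of the while loop a \emph{stage}, and a pass of the repeat loop a \emph{round}. We show by induction that $u\le F_x(\hat z)+\Delta$ whenever the while condition is tested. This holds initially. Within a stage, $\epsilon'\le\delta$.

\emph{Step 1: consequences of exhaustion.}
Suppose that a level $v$ is exhausted. Its region initially contained $B(y^*,r_0/(3d))$, so some deleted ball $B(y,r_j)$ meets this ball. Then
\[
\|y-y^*\|^2\le\Big(1+\frac1{3d}\Big)^2r_j^2\le\theta r_j^2 .
\]
Lemma~\ref{lem:jko}(ii) and the deletion rule give
\begin{equation}\label{eq:exh}
u-\delta-\frac\theta2r_j^2\le\widehat\Psi_x(y)\le v-\frac{\theta^2}2r_j^2,
\qquad\text{hence}\qquad \frac\theta2r_j^2\le d\,(v-u+\delta).
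\end{equation}
In particular, $u\le v+\delta$. So when the stage stops, $u\le F_x(\hat z)+7d\delta=F_x(\hat z)+\Delta/2$. This proves the induction step and the correctness of the output.

By the induction hypothesis, some level satisfies $u+\delta\le v\le u+2\delta$. Fix this level for the rest of the proof. Once it is exhausted, \eqref{eq:exh} gives
\[
F_x(\hat z)\ge\widehat\Psi_x(y)\ge u-\delta-3d\delta\ge v-6d\delta,
\]
so the stage stops. It remains to bound the number of rounds needed to exhaust it.

\emph{Step 2: every ray meets a thin shell.}
The function $\varrho:=\sqrt{2(v-\Psi_x)}$ is $1$-Lipschitz by Lemma~\ref{lem:jko}(iii). It satisfies $\varrho\ge2r_0\ge\theta r_0$ and $\varrho(y^*)\le2\sqrt\delta\le3r_0$. Define
\[
E_j:=\{y:\ \theta r_j\le\varrho(y)\le\theta^3r_j\}.
\]
If the algorithm draws the index $j$ and a point $y\in E_j$, it deletes $B(y,r_j)$.

Take any $y'\in B_{R+r_0}$ and $\xi\in B_1$. We have $\varrho(y'+r_0\xi)\ge\theta r_0$. On the other hand, the choice of $J$ gives
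\[
\varrho(y'+r_J\xi)\le3r_0+(2R+r_0)+r_J<\theta r_J .
\]
So there is $j<J$ with $\varrho(y'+r_j\xi)\ge\theta r_j$ and $\varrho(y'+r_{j+1}\xi)<\theta r_{j+1}$. By the Lipschitz property, $\varrho(y'+r_j\xi)\le(\theta^2+\theta-1)r_j\le\theta^3r_j$. Thus
\begin{equation}\label{eq:cross}
y'+r_j\xi\in E_j\quad\text{for at least one }j\in\{0,\dots,J-1\}.
\end{equation}
On $E_j$ we have $u-\Psi_x\le d\tau_j/2$, where $\tau_j:=\theta^6r_j^2/d$. Hence \eqref{eq:markov}, \eqref{eq:ball} and $\theta^{3d}\le e^3$ give
\begin{equation}\label{eq:shell}
\frac{\vol E_j}{\vol B_{r_j}}\le m_j:=C\sqrt d\,Z_{\tau_j}(x).
\end{equation}

\emph{Step 3: the deleted fraction.}
Condition on the past, and let $\pi$ be the uniform distribution on the current $\Omega_v$. Given $j$, the point $y$ has density $\pi(B(y,r_j))/\vol B_{r_j}$. Let $p_j$ be the mass of $E_j$ under this density. By \eqref{eq:cross}, $\sum_jp_j\ge1$. By \eqref{eq:shell} and two applications of the Cauchy--Schwarz inequality, the expected fraction of $\Omega_v$ deleted in this round is at least
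\[
\frac1J\sum_{j<J}\int_{E_j}\frac{\pi(B(y,r_j))^2}{\vol B_{r_j}}\,dy
\ \ge\ \frac1J\sum_{j<J}\frac{p_j^2}{m_j}
\ \ge\ \frac1{J\sum_{j<J}m_j}=:\zeta .
\]
By Markov's inequality, the probability that the stage lasts more than $k$ rounds is at most
\[
e^{-\zeta k}\big(3d(R+r_0)/r_0\big)^d .
\]
Since $r_0^2>\epsilon/(28d)$, the logarithm of the second factor is at most $Cd\Lambda$, and also $J\le Cd\Lambda$. Given $x$ and the earlier stages, the expected number of rounds is therefore at most $Cd\Lambda/\zeta$.

In each stage, $J$ and the $\tau_j$ are deterministic and do not depend on $x$. So Proposition~\ref{prop:volume} gives $\E[1/\zeta]\le CJ^2\sqrt d\,\cK$. Each round takes at most $15d$ JKO steps, and there are at most $C\Lambda$ stages. The expected total is at most $Cd^{9/2}\Lambda^4\cK$, which proves (ii). \qed

\subsection*{Proof of Corollary~\ref{cor:lowdim}}
Condition on $x''$. The conditional law of $x'$ is a mixture of Gaussians with covariance $\sigma^2I$, so it is $(2,\sqrt{d_0}/\sigma)$-regular. Put
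\[
\tilde\ell(z'):=\max_{z''}\Big\{\ell(z',z'')-\frac\lambda2\|z''-x''\|^2\Big\}.
\]
As a supremum of such functions, $\tilde\ell$ is $G$-Lipschitz and $L$-weakly convex. It is $\rho$-weakly concave because partial maximization preserves concavity. So $\tilde\ell$ belongs to $\cL$ in dimension $d_0$, and its pointwise value at $x'$ is $u(x)$.

A JKO step for $\tilde\ell$ is a joint maximization over $(z',z'')$ with strong concavity modulus $\min\{\rho/d_0,\lambda-\rho_0\}$. Start it at $(w,x'')$. As in Lemma~\ref{lem:jko}(i), it takes $\mathcal O(\sqrt{d_0}\log(1/\epsilon))$ queries and returns a point of $\R^d$ satisfying \eqref{eq:inexact} for the original $F_x$. Run Algorithm~\ref{alg:ball} with centers in $\R^{d_0}$ and with $\hat z\in\R^d$. The preceding proof applies unchanged. \qed

\section{Proofs for Section~\ref{sec:smooth}}

\subsection*{Proof of Proposition~\ref{prop:smooth}}
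As a supremum of $L$-weakly convex functions, $\cV$ is $L$-weakly convex. So it suffices to show that it is $L_{\cV}$-weakly concave. This property passes to pointwise limits. Symmetric mollification in $\phi$ preserves the Lipschitz bounds and approximates $\ell$ uniformly. We may therefore assume that $\ell$ is twice continuously differentiable in $\phi$.

For $\tau\in(0,1]$, put
\[
u^\tau(\phi,x):=\tau\log\int\exp\Big(\frac{\ell(\phi,z)-\frac\lambda2\|z-x\|^2}\tau\Big)dz .
\]
Fix $\phi$. Let $z$ have density proportional to the integrand, and let $T(x)$ be its mean. The substitution $z\mapsto z+x$ shows that $u^\tau$ is $G$-Lipschitz in $x$. It also shows that, for fixed $\tau$, the moments of $z-x$ are bounded uniformly in $(\phi,x)$, which justifies the differentiations below. We have
\[
\|T(x)-x\|=\frac{\|\nabla_xu^\tau\|}\lambda\le\frac G\lambda,\qquad \diver T(x)=\frac\lambda\tau\Var(z)\ge0 .
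\]
Let $\partial_e$ be the derivative in $\phi$ along a unit vector $e$. Since $\partial_e\ell$ is $L$-Lipschitz in $z$,
\[
\partial_e^2u^\tau=\E[\partial_e^2\ell]+\frac1\tau\Var(\partial_e\ell)\le L+\frac{L^2}\tau\Var(z)=L+\frac{L^2}\lambda\diver T .
\]
Because $\diver T\ge0$, regularity and integration by parts give
\[
\E_{\bP}[\diver T]\le A\int\omega\diver T=A\Big(d-\int\langle T(x)-x,\nabla\omega(x)\rangle\,dx\Big)\le A\Big(d+\frac{\beta G}\lambda\Big).
\]
So $\phi\mapsto\E_{\bP}[u^\tau(\phi,x)]$ is $L_{\cV}$-weakly concave. As $\tau\downarrow0$, Laplace's principle shows that $u^\tau$ tends to the pointwise value $u$. The difference $u^\tau(\phi,x)-\ell(\phi,x)$ is bounded uniformly in $x$ and $\tau$. By dominated convergence and \eqref{eq:pointwise}, $\E_{\bP}[u^\tau]\to\cV$. This proves the first claim.

For the second claim, put $g:=\nabla_\phi\cH(\phi,\Q)$. For every $p\in\R^m$,
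\[
\cV(\phi)-\epsilon+\langle g,p\rangle-\frac L2\|p\|^2\le\cH(\phi+p,\Q)\le\cV(\phi+p)\le\cV(\phi)+\langle\nabla\cV(\phi),p\rangle+\frac{L_{\cV}}2\|p\|^2 .
\]
Take $p=(g-\nabla\cV(\phi))/(2L_{\cV})$ and use $L\le L_{\cV}$. \qed

\subsection*{Proof of Theorem~\ref{thm:outer}}
An output $z$ for the sample $x$ satisfies $F_x(z)\ge F_x(x)-\epsilon$. Hence $\frac\lambda2\|z-x\|^2\le G\|z-x\|+\epsilon$, and so $\|z-x\|\le3G/\lambda$. Given $\phi_k$, the variance of $\nabla_\phi\ell(\phi_k,z)$ is therefore at most $\varsigma^2$.

Let $g_k$ be the averaged gradient in \eqref{eq:outer}. The law of $z$ is an $\epsilon$-optimal LFD, so Proposition~\ref{prop:smooth} bounds the bias of $g_k$. Thus
\[
\E\|g_k-\nabla\cV(\phi_k)\|^2\le4L_{\cV}\epsilon+\varsigma^2/M\le2\varepsilon^2/9 .
\]
The standard descent inequality gives
\[
\cV(\phi_{k+1})\le\cV(\phi_k)-\frac{\|\nabla\cV(\phi_k)\|^2-\|g_k-\nabla\cV(\phi_k)\|^2}{2L_{\cV}} .
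\]
Summing over $k$, we obtain $\frac1K\sum_{k<K}\E\|\nabla\cV(\phi_k)\|^2\le2L_{\cV}\Delta_0/K+2\varepsilon^2/9\le\varepsilon^2/3$. Markov's inequality completes the proof. \qed

\section{Proofs for Section~\ref{sec:lower}}

We use the notation of Theorem~\ref{thm:lower} and translate the given ball to the origin.

\begin{lemma}[Hidden perturbation]\label{lem:bump}
There are a fixed function $\ell_0$ and a random $C^1$ function $b:\R^d\to[0,h]$ with the following properties.
\begin{enumerate}
\item[{\rm(a)}] For every realization and every $t\in[0,1]$, $\ell_0+tb\in\cL$.
\item[{\rm(b)}] For every realization, the value $W(t)$ of the inner problem with loss $\ell_0+tb$ satisfies $W(1)\ge W(0)+\eta h$.
\item[{\rm(c)}] For every fixed $z$, $\Pr(b(z)>0)\le1/\cM$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G_0:=(1-\alpha)G$, $r':=r/(1-\alpha)$, $R_0:=r'+G_0/\lambda$, and $a:=G_0/R_0\in(0,\lambda)$. Define
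\[
\ell_0(z):=\begin{cases}\frac a2\|z\|^2,&\|z\|\le R_0,\\ G_0\|z\|-\frac12G_0R_0,&\|z\|>R_0.\end{cases}
\]
This Huber function is convex, $a$-weakly concave, $G_0$-Lipschitz, and at most $\frac a2\|z\|^2$. Set
\[
L':=L+a,\qquad\rho':=\rho-a=\frac{\rho(r'+G_0D)}{R_0},\qquad\lambda':=\lambda-a=\frac{\lambda r'}{R_0},
\]
\[
S_\rho:=\frac{L'\rho'}{L'+\rho'},\qquad S_\lambda:=\frac{L'\lambda'}{L'+\lambda'},\qquad R_\rho:=\sqrt{2h/S_\rho},\qquad R_\lambda:=\sqrt{2h/S_\lambda}.
\]
Then $R_\rho<R_\lambda$, and
\begin{equation}\label{eq:ratio}
\frac{R_\lambda^2}{R_\rho^2}=\kappa\Big(1+\frac{G_0D}{r'}\Big)\ge(1-\alpha)^2\kappa\Big(1+\frac{GD}r\Big).
\end{equation}
Moreover, $S_\lambda R_0^2\ge\lambda'R_0^2/2=\lambda r'R_0/2\ge rG/2$. Since $h\le\alpha^2rG/16$, this gives $2R_\lambda\le\alpha R_0$.

Take a lattice from Fact~\ref{fact:rogers} for the radius $\sqrt{1-\alpha}\,R_\lambda$, and shift it uniformly at random. Let $\mathcal Z$ be the set of its points in $B_{R_0-R_\lambda}$. Define
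\[
b_0(y):=\max\Big\{0,\ \max_{p\in\mathcal Z}\Big(h-\frac{S_\rho}2\|y-p\|^2\Big)\Big\},\qquad
b(z):=\min_y\Big\{b_0(y)+\frac{\rho'}2\|z-y\|^2\Big\}.
\]
Clearly $0\le b\le b_0\le h$.

(a) As a minimum of $\rho'$-weakly concave functions, $b$ is $\rho'$-weakly concave. Next,
\[
b(z)+\frac{L'}2\|z\|^2=\min_y\Big\{\Big[b_0(y)+\frac{S_\rho}2\|y\|^2\Big]+\Big[\frac{\rho'}2\|z-y\|^2+\frac{L'}2\|z\|^2-\frac{S_\rho}2\|y\|^2\Big]\Big\}.
\]
The first bracket is convex. By \eqref{eq:quad}, the second is a nonnegative quadratic form in $(y,z)$, so it is jointly convex. Hence $b$ is $L'$-weakly convex, and in particular it is $C^1$.

It follows that $\ell_0+tb$ is $L$-weakly convex and $\rho$-weakly concave in the interior of $B_{R_0}$. The function $b$ vanishes on a neighborhood of $\{\|z\|\ge R_0\}$. So both properties hold locally everywhere, and hence globally. Finally,
\[
0\le b(z-\nabla b(z)/\rho')\le b(z)-\frac{\|\nabla b(z)\|^2}{2\rho'}
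\]
gives $\|\nabla b\|\le\sqrt{2Lh}\le\alpha G$. Thus $\ell_0+tb$ is $G$-Lipschitz.

(b) For $p\in\mathcal Z$, \eqref{eq:quad} gives $\frac{S_\rho}2\|y-p\|^2\le\frac{\rho'}2\|z-y\|^2+\frac{L'}2\|z-p\|^2$. Therefore
\begin{equation}\label{eq:below}
b(z)\ge h-\frac{L'}2\|z-p\|^2 .
\end{equation}
Let $\|x\|\le r$ and $\bar x:=\lambda x/\lambda'$, so that $\|\bar x\|\le(1-\alpha)R_0$. For some number $k(x)$,
\[
\frac a2\|z\|^2-\frac\lambda2\|z-x\|^2=k(x)-\frac{\lambda'}2\|z-\bar x\|^2\quad\text{for all }z.
\]
Thus the pointwise value \eqref{eq:pointwise} of $\ell_0$ at $x$ is $k(x)$. Some shifted lattice point $p$ lies within $\sqrt{1-\alpha}\,R_\lambda$ of $\bar x$. It belongs to $\mathcal Z$ because $2R_\lambda\le\alpha R_0$. The segment $[p,\bar x]$ lies in $B_{R_0}$. By \eqref{eq:below} and \eqref{eq:quad}, the pointwise value of $\ell_0+b$ at $x$ is at least
\[
k(x)+h-\frac{S_\lambda}2\|p-\bar x\|^2\ge k(x)+\alpha h .
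\]
For all other $x$, adding $b\ge0$ does not decrease the value. Integrating against $\bP$ proves (b).

(c) If $b(z)>0$, then $B(z,R_\rho)$ contains a shifted lattice point. The expected number of such points is at most $C_0d^2\big(R_\rho^2/((1-\alpha)R_\lambda^2)\big)^{d/2}$. By \eqref{eq:ratio}, this is at most $1/\cM$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
Since $b\ge0$, its gradient vanishes wherever $b$ does. A query at such a point therefore receives the same answer as if $b$ were identically zero. In both parts, consider a valid algorithm of finite cost $N$, and draw $b$ independently of its randomness.

(i) Run the algorithm on $\ell_0+b$. For each realization of $b$, the output law $\Q$ satisfies
\[
W(0)+\eta h-\epsilon\le\cH(\Q)\le W(0)+h\,\Q(b>0).
\]
So the output lies in $\{b>0\}$ with probability at least $\eta/2$. The probability of making more than $4N/\eta$ queries is at most $\eta/4$. Regard the output as one more query. Then, with probability at least $\eta/4$, one of the first $4N/\eta+1$ queries lies in $\{b>0\}$.

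Up to and including the first such query, the query points agree with those of the run on $\ell_0$ with the same randomness. That run is independent of $b$. By Lemma~\ref{lem:bump}(c) and a union bound,
\[
\frac\eta4\le\frac{4N/\eta+1}{\cM}\le\frac{4(N+1)}{\eta\cM}.
\]
This proves (i).

(ii) Take $m=1$. For larger $m$, let the loss depend only on the first coordinate of $\phi$. Put $\bar\phi:=\sqrt{2h/L}$ and $\chi(y):=1-\frac\eta4(1-\tanh y)\in(1-\eta/2,1)$. Define
\[
\ell_\pm(\phi,z):=\ell_0(z)+\chi(\pm\phi/\bar\phi)\,b(z)+\frac h2(\phi/\bar\phi)^2 .
\]
The derivative $\partial_\phi\ell_\pm$ is Lipschitz in $\phi$ with constant $\frac54h/\bar\phi^2=\frac58L$. It is Lipschitz in $z$ with constant $\sqrt{2Lh}/(4\bar\phi)=L/4$. The robust risks are
\[
\cV_\pm(\phi)=W(\chi(\pm\phi/\bar\phi))+\frac h2(\phi/\bar\phi)^2 .
\]
The function $W$ is convex and $h$-Lipschitz, so $\cV_\pm(0)-\inf\cV_\pm\le h\le\Delta_0$. Together with Lemma~\ref{lem:bump}(a), this verifies Assumption~\ref{ass:loss}.

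For $t\in(1-\eta/2,1)$, Lemma~\ref{lem:bump}(b) gives $W(t)-W(0)\ge\eta h/2$. By convexity, both one-sided derivatives of $W$ at $t$ are at least $\eta h/2$. Put $\zeta:=\eta^2/32$, and recall that $\tanh'y\ge1-|y|$. For $y\ge-\zeta$, the one-sided derivatives of $\cV_+$ at $\phi=\bar\phi y$ are at least
\[
\frac h{\bar\phi}\big(4\zeta(1-|y|)+y\big)\ge\frac{2\zeta h}{\bar\phi}=\zeta L\bar\phi>\varepsilon .
\]
So subgradients of norm at most $\varepsilon$ occur only at $\phi<-\zeta\bar\phi$. Since $\varepsilon/L<\zeta\bar\phi$, every $\varepsilon$-stationary point of $\cV_+$ is negative. By symmetry, every $\varepsilon$-stationary point of $\cV_-$ is positive.

Choose the sign uniformly at random. Compare with the run on $\ell_0(z)+\frac h2(\phi/\bar\phi)^2$, which is independent of the sign and of $b$. Success requires one of three events:
\begin{itemize}
\item the actual run makes more than $12N$ queries;
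\item one of the first $12N$ queries of the comparison run has $b(z)>0$;
\item the comparison run outputs a point of the correct sign.
\end{itemize}
Hence $\frac23\le\frac1{12}+\frac{12N}{\cM}+\frac12$, which gives $N\ge\cM/144$. \qed

\subsection*{Proof of Corollary~\ref{cor:sep}}
Part (i) follows from Lemma~\ref{lem:jko}(i), Theorem~\ref{thm:upper}(i) and Theorem~\ref{thm:outer}. For (ii), center the ball of Theorem~\ref{thm:lower} at the atom, let $\eta_0$ be the mass of the atom, and take $\alpha=1/2$. For $r\le G/L$ we have $h=Gr/64$ and $\cM=\Omega(r^{-d/2})$. Choose $r$ to be a sufficiently large constant multiple of $\epsilon$ for $\Gen$, and of $\varepsilon^2$ for $\Opt$. \qed

\end{document}
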